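\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}
\numberwithin{equation}{section}

\begin{document}

\title{The Parity Phenomenon in Nonbinary Delsarte Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For binary codes and even $d$, the $(n,d)$ and $(n-1,d-1)$ Delsarte linear programs have the same value, because a quasicode can be extended by a parity check bit.
We ask whether this survives over a fixed alphabet of size $q\ge3$, where no such extension is available.
We prove that it does for even $d\le2\sqrt n-C_q$: both programs then have a unique optimum, and puncturing one optimum gives the other.
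This threshold is sharp, as the two values differ for even $d$ with $2\sqrt n+C_q\le d\le2.1\sqrt n$.
We also find the scaling limit of the program for fixed $q\ge3$ as $d^2/4n\to\lambda>0$.
For each parity of $d$ and all but countably many $\lambda$, the optimal value is asymptotic to a constant times a sphere-packing bound whose radius differs from $d/2$ by an unbounded step function of $\lambda$.
For $q\ge5$ and $\lambda$ in an explicit interval, the two programs lie on different steps, and their values differ by a factor of order $\sqrt n$.
\end{abstract}

\maketitle

\section{Introduction}

A basic problem of coding theory is to choose as many words of length $n$ as possible, over an alphabet of $q$ letters, so that any two differ in at least $d$ positions.
When $q=2$, half of this problem is redundant.
If $d$ is even, then appending a parity check bit turns an $(n-1,d-1)$ code into an $(n,d)$ code, and deleting a coordinate goes back.
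Nothing similar is available in general for larger alphabets.
For instance, ternary linear codes of distance $3$ can have size of order $3^n/n$, while those of distance $4$ have size $O(3^n/(n\log n))$ by Meshulam's theorem \cite{Meshulam}; see \cite[Section~1]{PYY}.
In this paper we show that the linear programming bound nevertheless behaves as though a parity check bit existed, and we find where it first stops doing so.

The \emph{Krawtchouk polynomials} $K_i(j)=K_i(j;n)$ are defined by
\begin{equation}\label{eq:gen}
 \sum_{i\ge0}K_i(j)z^i=(1+(q-1)z)^{n-j}(1-z)^j.
\end{equation}
We write $v_i=K_i(0)=\binom ni(q-1)^i$ for the size of a Hamming sphere of radius $i$.
The $(n,d)$ \emph{Delsarte linear program} \cite{Delsarte} is
\begin{align*}
 \max\quad&\sum_{i=0}^nA_i\\
 \text{subject to}\quad&\sum_{i=0}^nA_iK_j(i)\ge0\quad\text{for }1\le j\le n,\\
 &A_0=1,\qquad A_1=\dots=A_{d-1}=0,\qquad A_d,\dots,A_n\ge0.
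\end{align*}
Its value $L(n,d)$ bounds the size of every $(n,d)$ code.
Following Cohn and Zhao \cite{CZ}, its feasible points are called \emph{quasicodes}.

Li \cite{Li} studied binary quasicodes through their \emph{Krawtchouk decomposition} $b=(b_0,\dots,b_n)$, where $b_j=v_j^{-1}\sum_iA_iK_j(i)$.
He defined \emph{puncturing} as the deletion of $b_n$, and showed that parity extension also makes sense for quasicodes.
From this he obtained a \emph{parity phenomenon}: for $q=2$ and even $d$,
\begin{equation}\label{eq:parity}
 L(n,d)=L(n-1,d-1),
\end{equation}
and the two programs have optima related by puncturing.
He also found that the optimum need not be unique, the first example being $(17,5)$.
Puncturing works for every $q$ and gives $L(n,d)\le L(n-1,d-1)$.
The proof of the reverse inequality needs the parity check bit, so it is natural to ask whether \eqref{eq:parity} needs it too.

We fix $q\ge3$ for the rest of the paper.
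Our first main result, Theorem~\ref{thm:parity}, gives a constant $C=C_q$ such that \eqref{eq:parity} holds exactly for all even $d\le2\sqrt n-C$.
In this range both optima are unique, and they are related by puncturing.
On the other hand, \eqref{eq:parity} fails for all even $d$ with $2\sqrt n+C\le d\le2.1\sqrt n$.
Thus for large $n$ the first failure occurs at $d=2\sqrt n+O_q(1)$, with a leading term that does not depend on the alphabet.

Our second main result, Theorem~\ref{thm:limit}, describes the program on the whole scale $d\asymp\sqrt n$.
We define limiting moment problems, with values $\Phi_D(\lambda)$ for integers $D\ge-2$, and finite thresholds $0=\Lambda_{-4}=\Lambda_{-3}\le\Lambda_{-2}\le\Lambda_{-1}\le\cdots$ that grow linearly.
If $d\equiv D\pmod2$ and $d^2/4n\to\lambda\in(\Lambda_{D-2},\Lambda_D)$, then $L(n,d)$ has order $q^n/v_{(d+D)/2}$.
Outside a countable set of $\lambda$,
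\[ L(n,d)=(\Phi_D(\lambda)+o(1))\,\frac{q^n}{v_{(d+D)/2}}. \]
Spheres and balls of these radii have asymptotically equal sizes.
The Delsarte bound is therefore a constant times a sphere-packing bound whose radius jumps as $\lambda$ crosses the thresholds.
We solve the first two limiting problems on an explicit interval, which measures the failure of \eqref{eq:parity} (Theorem~\ref{thm:ratio}).
For example, if $q\ge5$ and $d$ is even, the limit of $L(n,d)/L(n-1,d-1)$ falls continuously from $1$ to $0$ as $\lambda$ goes from $1$ to $\frac{q-1}{q-2}$, and the ratio has order $n^{-1/2}$ for $\frac{q-1}{q-2}<\lambda<2-\frac2{(q-2)^2}$.

Apart from \cite{Li}, the closest earlier work concerns the relaxation in which the constraints $A_i\ge0$ are dropped.
This is the problem of maximizing the probability that $(d-1)$-wise independent bits of mean $1/q$ all equal $1$.
Pr\'ekopa \cite{Prekopa} described its extremal polynomials, and Benjamini, Gurel-Gurevich, and Peled \cite{BGP} proved the analogue of \eqref{eq:parity} for it.
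Peled, Yadin, and Yehudayoff \cite{PYY} showed that for fixed $d$ its value is within a constant factor of the sphere-packing bound, with a growing loss when $d$ grows; see also \cite{BEKK}.
These results do not say whether the relaxed optimum is a quasicode, or what happens when it is not, and those are the questions we have to answer.
The scale $\sqrt n$ is suggested by the Elias bound, whose radius exceeds $d/2$ by an amount of order $d^2/n$.
For binary codes with $d$ proportional to $n$, the exponential rate of the Delsarte program was recently found by Salmon \cite{Salmon}; an exponential rate does not detect the effects studied here.

In Section~\ref{sec:prelim}, we collect estimates for Krawtchouk polynomials and rewrite quasicodes as probability measures.
In Section~\ref{sec:construct}, we construct such measures and reduce their feasibility to boundedly many inequalities.
In Section~\ref{sec:parity}, we prove the parity phenomenon and locate its threshold.
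In Section~\ref{sec:limit}, we establish the scaling limit and use it to study what happens past the threshold.

\section{Preliminaries on Krawtchouk polynomials and quasicodes}\label{sec:prelim}

All implied constants may depend on $q$. Put
\[ \kappa=\frac1{q-1},\qquad\beta=1-\kappa,\qquad u(z)=\beta z+\kappa z^2, \]
so that $1-u(z)=(1-z)(1+\kappa z)$.
The assumption $q\ge3$ means that $\kappa\le\frac12\le\beta$.
We write $[z^m]f$ for a coefficient of a power series $f$, which is zero if $m<0$.
We write $\delta_x$ for a point mass, $\delta_{ij}$ for the Kronecker delta, and $|\nu|$ for the total mass of a measure.
All measures are nonnegative.

\begin{lemma}[see {\cite[Ch.~5, \S7]{MS}}]\label{lem:classical}
For $0\le i,j,l\le n$, we have $|K_i(j)|\le v_i$ and
\begin{gather*}
 \sum_{k=0}^nv_kK_i(k)K_l(k)=q^nv_i\delta_{il},\qquad\sum_{k=0}^nK_i(k)K_k(l)=q^n\delta_{il},\\
 (i+1)K_{i+1}(j)=\bigl((q-1)n-qj-(q-2)i\bigr)K_i(j)-(q-1)(n-i+1)K_{i-1}(j).
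\end{gather*}
\end{lemma}

Let $h=(1+\kappa)/n$ and $t_j=1-jh$.
The grid $T=\{t_0,\dots,t_n\}$ runs from $1$ to $-\kappa$.
Let $w$ be the probability measure with $w(\{t_j\})=q^{-n}v_j$.
It is the law of the average of $n$ independent variables with values in $\{1,-\kappa\}$ and mean zero.
Let $P_i$ be its monic orthogonal polynomials, and let $N_i=\int P_i^2\,dw$.
By Lemma~\ref{lem:classical},
\[ K_i(j)=v_i\,\frac{P_i(t_j)}{P_i(1)},\qquad P_i(1)>0,\qquad N_i=\frac{P_i(1)^2}{v_i}, \]
and
\begin{equation}\label{eq:rec}
 tP_i=P_{i+1}+\alpha_iP_i+\omega_iP_{i-1},\qquad\alpha_i=\frac{\beta i}n,\qquad\omega_i=\frac{\kappa i(n-i+1)}{n^2}.
\end{equation}
In particular, $N_i=\omega_iN_{i-1}$.
We need one estimate for small degrees and one for large degrees.

\begin{lemma}\label{lem:small}
Fix $\varepsilon>0$. For large $n$ and $i\le n^{2/3}$, the zeros of $P_i$ are $O(\sqrt{i/n})$, and uniformly for complex $y$ with $|y|\ge\varepsilon$,
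\[ P_i(y)=y^i\exp\left(-\frac{i^2}{2n}\,u(1/y)+O_\varepsilon\left(\frac in+\frac{i^3}{n^2}\right)\right). \]
\end{lemma}
\begin{proof}
The zeros are the eigenvalues of the symmetric tridiagonal matrix with diagonal $\alpha_0,\dots,\alpha_{i-1}$ and off-diagonal entries $\sqrt{\omega_1},\dots,\sqrt{\omega_{i-1}}$, which has norm $O(\sqrt{i/n})$.
Taking traces, their power sums $S_k$ satisfy
\[ S_1=\frac{\beta i(i-1)}{2n},\qquad S_2=\frac{\kappa i^2}n+O\left(\frac in+\frac{i^3}{n^2}\right),\qquad S_3,S_4=O\left(\frac{i^3}{n^2}\right). \]
Now use $\log(P_i(y)/y^i)=-S_1/y-S_2/(2y^2)-S_3/(3y^3)+O_\varepsilon(S_4)$.
\end{proof}

\begin{lemma}\label{lem:large}
For $t\in T$ and $0\le i\le n$, we have $|P_i(t)|/P_i(1)\le\min\{1,(n+1)e^{-i(1-|t|)/4}\}$.
\end{lemma}
\begin{proof}
The first bound is in Lemma~\ref{lem:classical}.
Let $t=t_j$ and $p=i/n$. By \eqref{eq:gen},
\[ \binom nip^i(1-p)^{n-i}\,\frac{P_i(t)}{P_i(1)}=[z^i]\,(1-p+pz)^{n-j}(1-p-\kappa pz)^j. \]
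For $|z|=1$, the squared moduli of the $n$ linear factors have average
\[ (1-p)^2+2p(1-p)\,t\operatorname{Re}z+p^2\bigl(1-\beta(1-t)\bigr)\le1-\frac{p(1-|t|)}2. \]
By the AM--GM inequality and Cauchy's estimate, the coefficient has modulus at most $e^{-i(1-|t|)/4}$.
Finally, $\binom nip^i(1-p)^{n-i}\ge1/(n+1)$, because $i$ is a mode of this binomial distribution.
\end{proof}

To a quasicode with Krawtchouk decomposition $b$ we attach the measure $\mu$ on $T$ given by $\mu(\{t_j\})=b_j\,w(\{t_j\})$.
Lemma~\ref{lem:classical} gives
\begin{equation}\label{eq:A}
 A_i=\frac{v_i}{P_i(1)}\int P_i\,d\mu,\qquad\sum_{i=0}^nA_i=q^n\mu(\{1\}).
\end{equation}
We use \eqref{eq:A} to define $A_i$ for any measure on $T$.
Say that $\mu$ has \emph{strength} $k$ if $\int F\,d\mu=\int F\,dw$ for all polynomials $F$ of degree at most $k$.
Then the $(n,d)$ quasicodes are precisely the probability measures on $T$ of strength $d-1$ with $A_d,\dots,A_n\ge0$.
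The next lemma is the $q$-ary version of Li's puncturing \cite[Section~5]{Li}.

\begin{lemma}\label{lem:puncture}
Let $\mu$ have strength $k\ge1$ in length $n$.
Deleting $b_n$ gives a measure $\mu^P$ of strength $k-1$ in length $n-1$, with $\mu^P(\{1\})=q\,\mu(\{1\})$ and $nA_i^P=(n-i)A_i+(i+1)A_{i+1}$.
In particular, $L(n,d)\le L(n-1,d-1)$ for $d\ge2$.
\end{lemma}
\begin{proof}
Passing from $\mu$ to $\mu^P$ multiplies the mass with index $j$ by $q(n-j)/n$, and the same operation takes $w$ in length $n$ to $w$ in length $n-1$.
As this factor is linear in $j$, the first two claims follow.
The third follows from $q(n-j)K_i(j;n-1)=(n-i)K_i(j;n)+(i+1)K_{i+1}(j;n)$, which is obtained by applying $n+(1-z)\frac d{dz}$ to \eqref{eq:gen}.
\end{proof}

Let $M(n,k)$ be the maximum of $\mu(\{1\})$ over all measures on $T$ of strength $k$, so that $L(n,d)\le q^nM(n,d-1)$.
This is the quantity $M(n,k,1/q)$ of \cite{BGP,PYY}, with $n-j$ as the number of bits equal to $1$.

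\begin{lemma}[{\cite{BGP}; see \cite[(1.1) and Section~2]{PYY}}]\label{lem:relaxed}
For $0\le k<n$, the measure attaining $M(n,k)$ is unique.
If $k$ is odd, then $M(n,k)=M(n-1,k-1)/q$.
\end{lemma}

\section{Constructing quasicodes}\label{sec:construct}

Throughout this section, fix an integer $D\ge-2$ and a constant $B\ge1$.
We take $n$ large and let $r$ be an integer with
\[ 0\le r\le B\sqrt n,\qquad d=2r-D\ge1,\qquad\lambda=r^2/n. \]
Implied constants may depend on $D$, $B$, and any other parameter described as fixed, but they are uniform in $r$.

\subsection{Tilted measures}
Let $p_i=P_i/\sqrt{N_i}$. For a measure $\mu$ on $T$, define
\[ \widehat\mu=p_r^2\,\mu,\qquad a_m(\mu)=\frac1{N_r}\int P_{d+m}\,d\mu. \]
We call $\widehat\mu$ the \emph{tilt} of $\mu$.
The weight $p_r^2$ is modeled on the squared Lloyd polynomial in Delsarte's proof of the sphere-packing bound.
Note that $a_m(\mu)$ has the sign of $A_{d+m}$, and that
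\[ \widehat\mu(\{1\})=v_r\,\mu(\{1\}). \]
The moments of the tilt are related to the numbers $a_m(\mu)$ as follows.

\begin{lemma}\label{lem:moments}
Fix $s\ge0$ and write $t^sP_r^2=\sum_kH_{k,s}P_{2r+s-k}$.
Then $H_{0,s}=1$, and $H_{k,s}=[z^k]e^{\lambda u(z)}+O(n^{-1/2})$ for $0\le k\le D+s$.
Uniformly over all $\mu$ of strength $d-1$,
\begin{equation}\label{eq:transfer}
 \int t^s\,d\widehat\mu-\delta_{s0}=\sum_{m=0}^{D+s}H_{D+s-m,s}\,a_m(\mu)+O(n^{-1/2}).
\end{equation}
\end{lemma}
\begin{proof}
With $P_i^*(z)=z^iP_i(1/z)$, we have $(P_r^*)^2=\sum_kH_{k,s}z^kP^*_{2r+s-k}$.
By Lemma~\ref{lem:small}, on the closed unit disc,
\[ (P_r^*)^2=e^{-\lambda u}+O(n^{-1/2}),\qquad P^*_{2r+s-k}=e^{-2\lambda u}+O(n^{-1/2})\quad(0\le k\le D+s). \]
Comparing coefficients of $z^0,\dots,z^{D+s}$ gives a unitriangular system of bounded size, and the estimate for $H_{k,s}$ follows.

Now integrate the expansion against $(\mu-w)/N_r$.
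The terms of degree less than $d$ vanish, so the sum in \eqref{eq:transfer} equals $\int t^s\,d\widehat\mu-\int t^s\,d\widehat w$.
By \eqref{eq:rec}, the probability measure $\widehat w$ has mean $\alpha_r$ and second moment $\alpha_r^2+\omega_r+\omega_{r+1}$.
Both are $O(n^{-1/2})$, and $|t|\le1$ on $T$, so $\int t^s\,d\widehat w=\delta_{s0}+O(n^{-1/2})$.
\end{proof}

Call a linear functional $\ell$ on polynomials of degree at most $2r$ \emph{admissible} if it agrees with integration against $w$ in degrees less than $d$, and $|\ell(P_{d+m})|\le BN_r$ for $0\le m\le D$.
If $D<0$, the only admissible functional is integration against $w$.

\begin{lemma}\label{lem:top}
If $\ell$ is admissible and $\deg G\le2r$, then
\[ \Bigl|\ell(G)-\int G\,dw\Bigr|=O\Bigl(\max_{|y|=1}\bigl|G(y)/p_r(y)^2\bigr|\Bigr). \]
In particular, $\ell(p_r^2)=O(1)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:small}, $|P_i|\asymp1$ on the unit circle for $i\le2r$, so these monic polynomials have bounded coefficients.
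By Cauchy's estimate and triangularity, the boundedly many coefficients of $P_d,\dots,P_{2r}$ in $G$ are $O(\max_{|y|=1}|G|)$.
Only these contribute to the left side, which is therefore $O(N_r\max_{|y|=1}|G|)$.
Finally, $N_r\asymp|p_r|^{-2}$ on the unit circle.
\end{proof}

\subsection{Prescribing the tilt}
We next show that, away from $0$, the tilt can be prescribed almost freely.
As in \cite{Prekopa,PYY}, the proof passes to dual polynomials with paired zeros and compares them with squares.
We make this comparison in $L^2(w)$, whose norm and inner product we denote by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

\begin{proposition}\label{prop:realize}
Fix $\varepsilon>0$. There is a constant $C_0$ such that the following holds for large $n$.
Let $\ell$ be admissible, and let $\xi$ be a measure on $\{t\in T:|t|\ge\varepsilon\}$ with $|\xi|\le\ell(p_r^2)-C_0n^{-1/2}$.
Then there is a probability measure $\mu$ on $T$ that represents $\ell$ and satisfies $\widehat\mu\ge\xi$.
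\end{proposition}
\begin{proof}
Put $\ell'(F)=\ell(F)-\int Fp_r^{-2}\,d\xi$.
It suffices to show that $\ell'(F)\ge0$ whenever $\deg F\le2r$ and $F\ge0$ on $T$.
Indeed, Farkas' lemma then gives a measure $\mu'$ on $T$ representing $\ell'$, and we take $\mu=\mu'+p_r^{-2}\xi$.

These polynomials $F$ form a pointed polyhedral cone, and a generator of an extreme ray has $2r$ distinct zeros in $T$.
Since the zeros are simple, every maximal run of consecutive zeros that avoids both ends of $T$ has even length; this is Gale's evenness condition.
We may therefore assume that
\[ F(t)=g(t)g(t+h),\ \deg g=r,\qquad\text{or}\qquad F(t)=(1-t)(t+\kappa)g(t)g(t+h),\ \deg g=r-1. \]
Write $g=\gamma p_r+g_0$ with $\deg g_0<r$, so that $\gamma=0$ in the second case.
Put
\[ \sigma=n^{-1/4},\qquad\Delta g(t)=g(t+h)-g(t),\qquad E=\sigma\|g_0\|\|g\|+\sigma^2\|g\|^2. \]

From \eqref{eq:gen} we get $K_i(j-1)-K_i(j)=q\sum_{l<i}K_l(j)$, that is,
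\[ \Delta p_i=q\sum_{l<i}\sqrt{v_l/v_i}\;p_l. \]
As $v_{l-1}/v_l=O(\sigma^2)$ for $l\le r$, summing over the diagonals of this matrix gives $\|\Delta g\|=O(\sigma\|g\|)$.
Also $\deg\Delta g<r$.

For complex $y$ with $\varepsilon\le|y|\le1$ and for $1\le l\le r$, Lemma~\ref{lem:small} gives
\[ |p_{l-1}(y)/p_l(y)|=\sqrt{\omega_l}\,|P_{l-1}(y)/P_l(y)|=O(\sigma). \]
Hence $f(y)/p_r(y)=O(\sigma\|f\|)$ whenever $\deg f<r$.
Applying this to $g_0$ and $\Delta g$, we find in both cases that $F(y)/p_r(y)^2=\gamma^2+O(E)$.
Lemma~\ref{lem:top}, applied to $F-\gamma^2p_r^2$, and the bound $|\xi|=O(1)$ now give
\[ \ell'(F)=\int F\,dw+\gamma^2\bigl(\ell(p_r^2)-1-|\xi|\bigr)+O(E). \]

In the first case, $\int F\,dw=\|g\|^2+\langle g_0,\Delta g\rangle=\gamma^2+\|g_0\|^2+O(E)$, so
\[ \ell'(F)\ge C_0\sigma^2\gamma^2+\|g_0\|^2-O(E). \]
By the AM--GM inequality, the error is at most $\|g_0\|^2+O(\sigma^2\gamma^2)$ for large $n$.
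Thus $\ell'(F)\ge0$ if $C_0$ is large enough.

In the second case, $(1-t)(t+\kappa)=\kappa+\beta t-t^2$, and by \eqref{eq:rec} multiplication by $t$ has norm $O(\sigma)$ on polynomials of degree at most $r$.
Hence $\ell'(F)=(\kappa+O(\sigma))\|g\|^2\ge0$.
\end{proof}

\subsection{Positivity at large distances}
An atom of the tilt at $1$ makes all but boundedly many of the constraints $A_i\ge0$ automatic, provided that there is little mass immediately next to it.

\begin{proposition}\label{prop:tail}
Fix $\rho>0$. There are $\eta>0$ and $s_0$ such that the following holds for large $n$.
Suppose that $\mu$ has strength $d-1$, that $|a_m(\mu)|\le B$ for $0\le m\le D$, and that
\[ \widehat\mu(\{1\})\ge\rho,\qquad\widehat\mu\bigl([1-n^{-1/2},1)\bigr)\le\eta. \]
Then $A_i>0$ for $2r+s_0\le i\le n$.
\end{proposition}
\begin{proof}
Integration against $\mu$ is admissible, so $|\widehat\mu|=O(1)$ by Lemma~\ref{lem:top}.

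First suppose that $i=2r+s\le n^{2/3}$ with $s\ge1$.
The constants below do not depend on $s$.
Write $P_i=\varphi P_r^2+G$ with $\deg G<2r$, and let $f=P_i/P_r^2$.
Since $i^2/n\le8B^2+2sn^{-1/3}$, Lemma~\ref{lem:small} gives a constant $c>0$ such that, for large $n$,
\[ c\,(0.9|y|)^s\le|f(y)|\le c^{-1}(1.1|y|)^s\qquad(|y|\ge\tfrac14). \]
The function $f-\varphi=G/P_r^2$ vanishes at infinity and has its poles in $|y|<\frac14$.
It is therefore the Cauchy integral of $f$ over the circle $|y|=\frac14$, and so
\[ |f(y)-\varphi(y)|=O(0.3^s)\qquad(|y|\ge\tfrac12). \]
It follows that $\varphi=O(0.6^s)$ on the circle $|y|=\frac12$, and hence on $[-\kappa,\frac12]$ by the maximum principle.
On $[\frac12,1]$ we have $0<f=O(2^s)$.
Moreover, Hoeffding's inequality gives
\[ \widehat w([\tfrac12,1])\le v_r\,w([\tfrac12,1])\le(qn)^re^{-\Omega(n)}=O(0.3^s). \]
Thus $\int\varphi\,d\widehat w=O(0.6^s)$.
Applying Lemma~\ref{lem:top} to $G/N_r$, we conclude that
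\[ \frac1{N_r}\int P_i\,d\mu=\int\varphi\,d\widehat\mu-\int\varphi\,d\widehat w+\frac1{N_r}\int G\,d(\mu-w)\ge c\rho\,0.9^s-O(0.6^s). \]
This is positive once $s\ge s_0$.

Now suppose that $i>n^{2/3}$, and consider $v_r\int P_i/P_i(1)\,d\mu$.
The point $1$ contributes at least $\rho$.
By Lemma~\ref{lem:large}, the interval $[-\kappa,\frac12]$ contributes at most $(qn)^r(n+1)e^{-i/8}=o(1)$ in absolute value.
On $(\frac12,1)$, the density of $v_r\mu$ with respect to $\widehat\mu$ is
\[ P_r(1)^2/P_r(t)^2=O(t^{-2r})=O(e^{4r(1-t)}). \]
Using Lemma~\ref{lem:large} again, the points with $1-t\le n^{-1/2}$ contribute $O(\eta)$, and the remaining points contribute $O(ne^{-(i/4-4r)/\sqrt n})=o(1)$.
The total is positive if $\eta$ is small enough.
\end{proof}

\section{The parity phenomenon}\label{sec:parity}

\begin{theorem}\label{thm:parity}
For every $q\ge3$ there is a constant $C$ such that the following hold for all $n$ and all even $d\ge2$.
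\begin{enumerate}[label=(\roman*)]
\item If $d\le2\sqrt n-C$, then $L(n,d)=L(n-1,d-1)$. Both programs have a unique optimum, and the Krawtchouk decompositions of the two optima agree on the indices $0,\dots,n-1$.
\item If $2\sqrt n+C\le d\le2.1\sqrt n$, then $L(n,d)<L(n-1,d-1)$.
\end{enumerate}
\end{theorem}

Here we prove (i), together with (ii) for $d$ close to the threshold.
The rest of (ii) uses the scaling limit, and we finish its proof at the end of Section~\ref{sec:limit}.

\begin{proof}[Proof of (i), and of (ii) near the threshold]
By increasing $C$, we may assume that $n$ is large.
Write $d=2r+2\le2.1\sqrt n$ and $\lambda=r^2/n$.
Let $\mu^E$ and $\mu^O$ be the unique measures attaining $M(n,2r+1)$ and $M(n-1,2r)$.
We will determine when they are quasicodes.
We apply Section~\ref{sec:construct} to $\mu^E$ with $D=-2$, and to $\mu^O$ in length $n-1$ with $D=-1$.
Both measures have strength $2r$, so both tilts are probability measures.

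Proposition~\ref{prop:realize}, with $\xi$ a multiple of $\delta_1$, shows that
\[ \widehat\mu^O(\{1\})=1-O(n^{-1/2}). \]
The values of $v_r$ in lengths $n-1$ and $n$ have ratio $1-r/n$, so Lemma~\ref{lem:relaxed} gives $\widehat\mu^E(\{1\})=1/q+O(n^{-1/2})$.
Since $\mu^E$ has strength $2r+1$, its tilt has mean $\alpha_r$. As $(1+\kappa)/q=\kappa$,
\[ \int_{[-\kappa,1)}(t+\kappa)\,d\widehat\mu^E=\alpha_r+\kappa-(1+\kappa)\,\widehat\mu^E(\{1\})=O(n^{-1/2}). \]
Consequently $\widehat\mu^E([0,1))=O(n^{-1/2})$, and each fixed moment of $\widehat\mu^E$ is within $O(n^{-1/2})$ of the corresponding moment of $\nu=(\kappa\delta_1+\delta_{-\kappa})/(1+\kappa)$.

Proposition~\ref{prop:tail} therefore applies to both measures.
It gives a constant $m_1$ such that $a_m(\mu^E)$ and $a_m(\mu^O)$ are positive for all $m\ge m_1$ for which they are defined.
For the other indices we use $\sum_{m\ge0}z^m\int t^{m+2}\,d\nu=\kappa/(1-u)$ and solve \eqref{eq:transfer}.
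This gives, for $m<m_1$,
\[ a_m(\mu^E)=[z^m]\frac{\kappa e^{-\lambda u}}{1-u}+O(n^{-1/2}),\qquad a_m(\mu^O)=[z^m]\frac{e^{-\lambda u}}{1-z}+O(n^{-1/2}). \]
Now
\[ \frac{e^{-\lambda u}}{1-u}=\exp\left((1-\lambda)u+\frac{u^2}2+\frac{u^3}3+\cdots\right). \]
This series begins with $1+\beta(1-\lambda)z$.
For $0\le\lambda\le1$ and $m\ge2$, its coefficient of $z^m$ is at least $\beta^m/m$.
Multiplying by $1+\kappa z$ shows that every coefficient of $e^{-\lambda u}/(1-z)$ is positive for these $\lambda$.

Only boundedly many coefficients are in question, so by continuity there is $\varepsilon_0>0$ with the following property.
If $\lambda\le1+\varepsilon_0$ and $n$ is large, then $\mu^O$ is a quasicode, and $\mu^E$ satisfies every constraint except possibly $A_{d+1}\ge0$.
In particular,
\[ L(n-1,d-1)=q^{n-1}M(n-1,d-2)=q^nM(n,d-1). \]
The remaining constraint is decided by the sign of
\[ a_1(\mu^E)=\kappa\beta\left(1-\frac{r^2}n\right)+O(n^{-1/2}). \]
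Since $|1-r^2/n|\ge|\sqrt n-r|/\sqrt n$, for large enough $C$ this is positive when $d\le2\sqrt n-C$ and negative when $d\ge2\sqrt n+C$.

In the first case, both relaxed maximizers are feasible.
They are thus the unique optima, and $L(n,d)=L(n-1,d-1)$.
By Lemma~\ref{lem:puncture}, the puncture of $\mu^E$ is optimal, so it equals $\mu^O$.
This proves (i).
In the second case, the only measure attaining $M(n,d-1)$ is infeasible, so $L(n,d)<q^nM(n,d-1)$.
This proves (ii) when $r^2/n\le1+\varepsilon_0$.
\end{proof}

\begin{example}
The constraint $A_{d+1}\ge0$ that creates the threshold is tight for two well-known codes.
The hexacode has $(q,n,d)=(4,6,4)$, and the extended ternary Golay code has $(q,n,d)=(3,12,6)$.
Both puncture to perfect codes, so \eqref{eq:parity} holds for their parameters.
Both have $A_{d+1}=0$, and both satisfy $d=\sqrt{4n+1}-1$.
\end{example}

\section{The scaling limit}\label{sec:limit}

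\subsection{The limiting programs}
Equation \eqref{eq:transfer} suggests the following definition.
For an integer $D\ge-2$ and a real $\lambda\ge0$, the $(D,\lambda)$ \emph{limiting program} has as its variables a finite measure $\nu$ on $[-\kappa,1]$ and a formal power series $a(z)=\sum_{m\ge0}a_mz^m$:
\begin{align}
 \sup\quad&\nu(\{1\})\notag\\
 \text{subject to}\quad&[z^{D+s}]\,e^{\lambda u(z)}a(z)=\int t^s\,d\nu-\delta_{s0}\quad\text{for all }s\ge0,\label{eq:limit}\\
 &a_m\ge0\quad\text{for all }m\ge0.\notag
\end{align}
The pair $(\delta_0,0)$ is feasible.
Let $\Phi_D(\lambda)\in[0,\infty]$ be the value of the program.
Replacing $a$ by $e^{\varepsilon u}a$ shows that $\Phi_D$ is nonincreasing in $\lambda$, and replacing $a$ by $za$ shows that $\Phi_D\le\Phi_{D+1}$.
Define
\[ \Lambda_D=\inf\{\lambda\ge0:\Phi_D(\lambda)=0\},\qquad\Lambda_{-4}=\Lambda_{-3}=0. \]
This sequence is nondecreasing.

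\begin{lemma}\label{lem:thresholds}
For $D\ge-2$, we have $(D+1)/6\le\Lambda_D\le(D+3)/\beta$.
\end{lemma}
\begin{proof}
Let $(\nu,a)$ be feasible with $\nu(\{1\})>0$, and put $c=e^{\lambda u}a=\sum c_mz^m$.
Differentiating gives $(m+1)c_{m+1}\ge\lambda\beta c_m$.
But $c_{D+2}=\int t^2\,d\nu>0$ and $c_{D+3}=\int t^3\,d\nu\le c_{D+2}$, so $\lambda\beta\le D+3$.

For the lower bound, we may assume $D\ge0$.
Let $\lambda=(D+1)/6$, let $S$ be the Taylor polynomial of $e^{\lambda u}$ of degree $D$, and put $a=e^{-\lambda u}S/(1-z)$ and $\nu=S(1)\delta_1+\delta_0$.
Then \eqref{eq:limit} holds.
The absolute values of the coefficients of $1-e^{-\lambda u}S=e^{-\lambda u}(e^{\lambda u}-S)$ have sum at most
\[ e^\lambda\,2^{-D-1}e^{\lambda u(2)}\le2^{-D-1}e^{4\lambda}<1. \]
Hence every $a_m$ is positive, and $\Phi_D(\lambda)>0$.
\end{proof}

For $D\ge0$, a \emph{ray} at $(D,\lambda)$ is a pair $(\nu,a)$ in which $a$ is nonzero with nonnegative coefficients, and \eqref{eq:limit} holds with the term $\delta_{s0}$ omitted.

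\begin{lemma}\label{lem:ray}
If there is a ray at $(D,\lambda)$, then $\lambda\le\Lambda_{D-2}$.
\end{lemma}
\begin{proof}
Let $0\le\lambda'<\lambda$. We show that $\Phi_{D-2}(\lambda')>0$.
One of $a_0,\dots,a_D$ is positive, since otherwise $\nu=0$ and then $a=0$.
Replacing $a$ by $e^{(\lambda-\lambda')u}a$ thus gives a ray at $(D,\lambda')$ with $a_m>0$ for all $m\ge D$.
The coefficients of $z^De^{-\lambda'u}/(1-z)$ vanish below degree $D$ and tend to $e^{-\lambda'}$.
Add a small multiple of this series to $a$, and the same multiple of $\delta_1$ to $\nu$.
We obtain a ray with
\[ \nu(\{1\})>0,\qquad\inf_{m\ge D}a_m>0. \]

Put $c=e^{\lambda'u}a$.
For $0<\varepsilon<\kappa$, obtain $\nu_\varepsilon$ from $\nu$ by moving the mass of $(-\varepsilon,\varepsilon)$ to $\varepsilon$.
Choose $x$ with $0<|x|\le\varepsilon$ and $y\ge0$ such that
\[ xy=c_{D-1}-\int t^{-1}\,d\nu_\varepsilon,\qquad x^2y\le\varepsilon. \]
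This is possible by taking $x$ small and of the appropriate sign.
Let $\nu'=t^{-2}\nu_\varepsilon+y\delta_x+y_0\delta_0$, with $y_0\ge0$ so large that $|\nu'|>c_{D-2}$.
Define $c'_m=c_m$ for $m<D$ and $c'_{D+s}=\int t^{s+2}\,d\nu'$ for $s\ge0$.
Then $\sum_m|c'_m-c_m|=O(\varepsilon)$ as $\varepsilon\to0$.
So $a'=e^{-\lambda'u}\sum_mc'_mz^m$ agrees with $a$ below degree $D$, and its other coefficients differ from those of $a$ by $O(\varepsilon)$ uniformly.
For small $\varepsilon$ they are all nonnegative.
By construction, $c'_{D-2+s}=\int t^s\,d\nu'$ for all $s\ge1$.
Dividing $(\nu',a')$ by $|\nu'|-c_{D-2}$ therefore gives a feasible pair for $(D-2,\lambda')$ with an atom at $1$.
\end{proof}

\subsection{Convergence}
We write $\Phi_D(\lambda+)$ for the limit from the right.

\begin{theorem}\label{thm:limit}
Fix $q\ge3$, an integer $D\ge-2$, and $\lambda>\Lambda_{D-2}$.
Suppose that $n\to\infty$ with $d\equiv D\pmod2$ and $d^2/4n\to\lambda$, and put $r=(d+D)/2$. Then
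\[ \Phi_D(\lambda+)\le\liminf\frac{v_rL(n,d)}{q^n}\le\limsup\frac{v_rL(n,d)}{q^n}\le\Phi_D(\lambda)<\infty. \]
In particular, if $\Lambda_{D-2}<\lambda<\Lambda_D$, then $L(n,d)\asymp q^n/v_r$.
If moreover $\Phi_D$ is continuous at $\lambda$, then $L(n,d)\sim\Phi_D(\lambda)\,q^n/v_r$.
\end{theorem}

By Lemma~\ref{lem:thresholds}, for each parity of $D$ infinitely many of the intervals $(\Lambda_{D-2},\Lambda_D)$ are nonempty, and they cover $(0,\infty)$ apart from a discrete set.
Since each $\Phi_D$ is monotone, the asymptotic formula applies for all but countably many $\lambda>0$.

\begin{proof}
We begin with the upper bound.
Let $\mu_n$ be optimal quasicodes, and let $Z_n$ be the maximum of $1$ and the numbers $a_m(\mu_n)$ for $0\le m\le D$.
By \eqref{eq:transfer} with $s=0$, the measures $\widehat\mu_n/Z_n$ have bounded mass.
By \eqref{eq:transfer} and induction on $m$, each sequence $a_m(\mu_n)/Z_n$ is bounded.
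Every subsequence thus has a further subsequence on which these measures converge weakly and all these numbers converge.
If $Z_n\to\infty$ along such a subsequence, then $D\ge0$ and the limit is a ray at $(D,\lambda)$, contrary to Lemma~\ref{lem:ray}.
So $Z_n$ is bounded.
The subsequential limits of $(\widehat\mu_n,a(\mu_n))$ are then feasible pairs $(\nu,a)$.
As $\{1\}$ is closed, along any convergent subsequence we have
\[ \limsup\frac{v_rL(n,d)}{q^n}=\limsup\widehat\mu_n(\{1\})\le\nu(\{1\})\le\Phi_D(\lambda). \]
The same normalization argument, applied to a sequence of feasible pairs of the limiting program, shows that their masses are bounded.
Hence $\Phi_D(\lambda)<\infty$.

For the lower bound, let $(\nu,a)$ be feasible for $(D,\lambda')$, where $\lambda'>\lambda$, and suppose that $\rho=\nu(\{1\})>0$.
We will construct quasicodes with $\liminf\widehat\mu_n(\{1\})\ge\rho$.
Replace $a$ by $e^{(\lambda'-\lambda)u}a$.
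The pair is now feasible for $(D,\lambda)$, and there is $m_0$ such that $a_m=0$ for $m<m_0$ and $a_m>0$ for $m\ge m_0$.
We have $m_0\le D+2$ because $\int t^2\,d\nu>0$.
Replace $(d,D,a)$ by $(d+m_0,D-m_0,z^{-m_0}a)$.
This preserves $r$ and does not increase $L(n,d)$, so we may assume that every $a_m$ is positive.

Suppose first that $D\ge-1$.
Let $\ell$ be the functional on polynomials of degree at most $2r$ that agrees with $w$ in degrees less than $d$ and has $\ell(P_{d+m})=N_ra_m$ for $0\le m\le D$.
It is admissible for a suitable $B$, and $\ell(p_r^2)\to|\nu|$ by Lemma~\ref{lem:moments} and \eqref{eq:limit}.
For a fixed small $\varepsilon>0$, move the mass of $\nu$ in $(-\varepsilon,\varepsilon)$ to $\varepsilon$, round every point away from $0$ to the grid $T$, and multiply the resulting measure by $1-\varepsilon$.
For large $n$, Proposition~\ref{prop:realize} applies to this measure $\xi$.
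It gives a measure representing $\ell$ whose tilt exceeds $\xi$ by a measure of mass $\varepsilon|\nu|+o(1)$.
Letting $\varepsilon\to0$ sufficiently slowly with $n$, we obtain measures $\mu_n$ of strength $d-1$ that represent $\ell$ and satisfy
\begin{equation}\label{eq:approx}
 \widehat\mu_n\to\nu\ \text{ weakly},\qquad\liminf\widehat\mu_n(\{1\})\ge\rho.
\end{equation}

If $D=-2$, then $\nu$ is a probability measure of mean zero, and we need strength $2r+1$.
The preceding construction, with $\ell$ given by $w$, works for any probability measure on $[-\kappa,1]$ and produces measures of strength $2r$.
Apply it to the two measures $(1-\varepsilon)\nu+\varepsilon\delta_{\pm\kappa}$.
The means of the two tilts tend to $\pm\varepsilon\kappa$, while $\alpha_r\to0$.
For large $n$, some convex combination therefore has a tilt of mean exactly $\alpha_r=\int t\,d\widehat w$, and this combination has strength $2r+1$.
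Letting $\varepsilon\to0$ slowly gives \eqref{eq:approx} in this case too.

It remains to check that $\mu_n$ is a quasicode.
For every $\varepsilon>0$, weak convergence gives $\limsup\widehat\mu_n([1-\varepsilon,1])\le\nu([1-\varepsilon,1])$.
Together with \eqref{eq:approx}, this implies $\widehat\mu_n([1-n^{-1/2},1))\to0$.
Proposition~\ref{prop:tail} then gives $A_i>0$ for $i\ge2r+s_0$, with $s_0$ independent of $n$.
Comparing \eqref{eq:transfer} with \eqref{eq:limit} shows by induction that $a_m(\mu_n)\to a_m>0$ for each fixed $m$.
So the boundedly many remaining constraints also hold for large $n$.
\end{proof}

\subsection{Failure of the parity phenomenon}
Define
\[ \lambda_q=\begin{cases}4-2\sqrt2&\text{if }q=3,\\[2pt]1/\beta=\frac{q-1}{q-2}&\text{if }q\ge4.\end{cases} \]

\begin{proposition}\label{prop:explicit}
For $0\le\lambda\le\lambda_q$, we have
\[ \Phi_{-1}(\lambda)=1,\qquad\Phi_{-2}(\lambda)=\frac\tau{1+\tau},\qquad\text{where }\tau=\min\{\kappa,1-\beta\lambda\}. \]
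If $q\ge4$, then $\Lambda_{-2}=\lambda_q$.
If $q\ge5$, then $\Lambda_{-1}\ge2-2/(q-2)^2>\lambda_q$.
\end{proposition}
\begin{proof}
Consider the series
\[ f(z)=\frac{e^{-\lambda u}}{(1-z)(1+\tau z)}=\exp\Biggl((1-\tau-\beta\lambda)z+\Bigl(\frac{1+\tau^2}2-\kappa\lambda\Bigr)z^2+\sum_{k\ge3}\frac{1+(-\tau)^k}kz^k\Biggr). \]
We claim that every coefficient in the exponent is nonnegative. Only that of $z^2$ needs checking.
If $q\ge4$, then $\kappa\lambda\le1/(q-2)\le\frac12$.
If $q=3$, we need $\lambda\le1+\tau^2$.
This is clear for $\lambda\le1$, and for $\lambda\ge1$ it reads $\lambda^2-8\lambda+8\ge0$, which holds up to $4-2\sqrt2$.
Thus $f$ has nonnegative coefficients.
It follows that $(\delta_1,(1+\tau z)f)$ is feasible for $D=-1$, and that $\bigl((\tau\delta_1+\delta_{-\tau})/(1+\tau),\tau f\bigr)$ is feasible for $D=-2$.

For the upper bounds, note that every feasible $\nu$ is a probability measure when $D<0$. Hence $\Phi_{-1}\le1$.
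When $D=-2$, it also has mean zero, and integrating $t+\kappa$ gives $\nu(\{1\})\le\kappa/(1+\kappa)$.
This settles $\lambda\le1$.
For $1\le\lambda<1/\beta$, we have $\tau=1-\beta\lambda>0$, and we use the constraint $a_1=\int(t^3-\beta\lambda t^2)\,d\nu\ge0$.
The polynomial
\[ (t+\tau)^2(1+\tau-t)=-(t^3-\beta\lambda t^2)+\tau(2+\tau)t+\tau^2(1+\tau) \]
is nonnegative for $t\le1$.
Integrating it gives $\tau(1+\tau)^2\nu(\{1\})\le\tau^2(1+\tau)$, as required.
By monotonicity, $\Phi_{-2}(1/\beta)=0$.
This completes the formula, and shows that $\Lambda_{-2}=\lambda_q$ for $q\ge4$.

Finally, let $q\ge5$ and $\lambda=2-2/(q-2)^2=2(\beta-\kappa)/\beta^2$.
Then $\lambda\ge\frac{16}9>\frac43\ge\lambda_q$, and $p=\beta\lambda-1$ lies in $(0,1)$.
The logarithm of
\[ a(z)=\frac{(1+pz)e^{-\lambda u}}{1-z} \]
has no terms of degree $1$ or $2$, and its coefficient of $z^k$ for $k\ge3$ is $(1-(-p)^k)/k>0$.
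So $((1+p)\delta_1,a)$ is a ray at $(1,\lambda)$, and Lemma~\ref{lem:ray} gives $\lambda\le\Lambda_{-1}$.
\end{proof}

\begin{theorem}\label{thm:ratio}
Fix $q\ge3$, and let $n\to\infty$ with $d$ even and $d^2/4n\to\lambda$.
\begin{enumerate}[label=(\roman*)]
\item If $1\le\lambda<\lambda_q$, or if $q\ge5$ and $\lambda=\lambda_q$, then
\[ \frac{L(n,d)}{L(n-1,d-1)}\longrightarrow\frac{q(1-\beta\lambda)}{2-\beta\lambda}. \]
\item If $q\ge5$ and $\lambda_q<\lambda<2-2/(q-2)^2$, then $L(n,d)/L(n-1,d-1)\asymp n^{-1/2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $r=d/2-1$. The values of $v_r$ in lengths $n$ and $n-1$ are asymptotically equal.
If $1\le\lambda<\lambda_q$, then Theorem~\ref{thm:limit} and Proposition~\ref{prop:explicit} give
\[ L(n,d)\sim\frac{1-\beta\lambda}{2-\beta\lambda}\cdot\frac{q^n}{v_r},\qquad L(n-1,d-1)\sim\frac{q^{n-1}}{v_r}. \]
In the remaining cases $\lambda<\Lambda_{-1}$, so $L(n-1,d-1)\asymp q^n/v_r$.
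If $\lambda=\lambda_q$, then $\Phi_{-2}(\lambda)=0$ and $L(n,d)=o(q^n/v_r)$.
In case (ii) we have $\Lambda_{-2}<\lambda<\Lambda_{-1}\le\Lambda_0$, so $L(n,d)\asymp q^n/v_{r+1}$.
It remains to note that $v_r/v_{r+1}\asymp n^{-1/2}$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:parity}]
Take $C$ and $\varepsilon_0$ from Section~\ref{sec:parity}, and suppose that (ii) fails for infinitely many pairs $(n,d)$.
By Lemma~\ref{lem:puncture}, these pairs satisfy $L(n,d)=L(n-1,d-1)$.
By the part already proved, some subsequence has $d^2/4n\to\lambda\in[1+\varepsilon_0,1.1025]$.
Now $1.1025$ is less than $\lambda_3$, less than $\lambda_4$, and less than $2-2/(q-2)^2$ for $q\ge5$.
So Theorem~\ref{thm:ratio} applies, and it shows that $L(n,d)/L(n-1,d-1)$ tends to a limit less than $1$.
This is a contradiction.
There are thus only finitely many exceptions, and increasing $C$ removes them.
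\end{proof}

Our results locate the first failure of \eqref{eq:parity}, but they do not rule out its return at distances beyond those covered by Theorems~\ref{thm:parity} and~\ref{thm:ratio}.

\begin{question}
For fixed $q\ge3$ and large $n$, is $L(n,d)<L(n-1,d-1)$ for every even $d$ with $2.1\sqrt n\le d\le(1-1/q)n$?
For which $q$ and which even $D$ is $\Lambda_D<\Lambda_{D+1}$?
\end{question}

\end{document}
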